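# A binary update rule that derandomizes block-coordinate forward-backward algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-coordinate method can give priority to some blocks either by sampling them more often or by following a deterministic schedule. We show that, when the step sizes allow parallel updates, a deterministic schedule loses nothing in convergence rate. Given activation probabilities $p_\ell$, update block $\ell$ at iteration $n$ if the $i$-th binary digit of $p_\ell$ is one, where $2^{i-1}$ is the largest power of two dividing $n$. On every convex quadratic problem, this rule has a linear rate at least as good as that of the expected iterate of the stochastic algorithm. The same holds near nondegenerate minimizers of non-smooth non-convex problems. The proof rests on an arithmetic-geometric mean inequality for every eigenvalue of an episturmian product of positive semidefinite matrices. We also show that, on each quadratic problem, rules of this type halve the objective gap with a work that is optimal up to an absolute constant. Finally, no product whose letter frequencies have more than two bits of entropy satisfies the inequality, and this threshold is sharp.

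## 1 Introduction

We study the choice of the update rule in block-coordinate methods for

$$
\min_{\mathbf x=(x_1,\dots,x_L)\in\mathcal H}\ \Psi(\mathbf x):=f(\mathbf x)+\sum_{\ell=1}^L g_\ell(x_\ell), \tag{1}
$$

where $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_L$ is a Euclidean space, $f$ is smooth, and each $g_\ell$ is proper and lower semicontinuous.

Briceño-Arias, Gonçalves, Lauga, Pustelnik and Riccietti [1] proved the convergence of the block-coordinate proximal gradient (BC-PG) algorithm for rules that are both parallel and essentially cyclic. Their main example is a hierarchical rule, which updates coarse wavelet coefficients more often than fine ones. They also built a stochastic algorithm that imitates this rule in expectation, and found it slower in practice. They attribute the difference to the cost of switching between blocks.

We ask the reverse question. *Given a stochastic rule with unequal priorities, is there a deterministic rule, chosen without looking at the problem, that updates each block equally often and is never slower?* We mean a comparison on each individual problem, with no loss in the rate.

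**State-of-the-art on deterministic and stochastic rules.** The analysis of independent sampling accounts for the activation probability of each block [2, 3]. In contrast, the standard bounds for essentially cyclic rules see only the length of the cycle, and they deteriorate when it grows [4]. Deterministic rules can indeed be slow: cyclic coordinate descent may lose a factor of order $L^2$ on quadratic problems [5].

Cyclic orders [6] and random permutations [7] are known to beat uniform sampling for structured families of Hessians. Li and Sun [8] recently proved that random permutations match its worst-case complexity, up to a constant, on all smooth strongly convex functions. For Gibbs samplers, which involve similar products of operators, the deterministic scan wins when there are two components [9]. The general comparisons in [10, 11] have constants that depend on the number of components.

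**Matrix arithmetic-geometric mean inequalities.** For quadratic problems, our question compares a product of positive semidefinite matrices with a power of their mean. For two factors, Bhatia and Kittaneh [12] proved that $\lambda_j(AB)\le\lambda_j\big((A+B)/2\big)^2$ for every $j$. Recht and Ré [13] showed that the analogue for many factors in a fixed order fails by an exponential factor. They conjectured a version averaged over the orders, which Lai and Lim [14] disproved.

**Hierarchical rules for image restoration.** Coarse-to-fine, independently sampled and adaptive rules are compared numerically in [1, 15]. Their ranking depends on the degradation [15]. These works do not prove a comparison between the rates of the rules.

**Contribution: exact derandomization of BC-PG.** We first identify an infinite family of products, in any number of matrices, for which the Bhatia–Kittaneh inequality remains true with constant one (Theorem 3.2).

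We then answer the question above. For arbitrary activation probabilities and step sizes that allow a full update, the binary rule of Figure 1 converges at least at the rate of the expected stochastic iterate. This holds on every convex quadratic problem (Theorem 3.7), and locally for non-smooth non-convex problems (Theorem 3.9). To our knowledge, no lossless comparison of this kind was known for arbitrary Hessians, probabilities and numbers of blocks.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| digit read | 1 | 2 | 1 | 3 | 1 | 2 | 1 | 4 |
| $p_1=1=0.1111\ldots$ | ● | ● | ● | ● | ● | ● | ● | ● |
| $p_2=5/8=0.101$ | ● | | ● | ● | ● | | ● | |
| $p_3=3/8=0.011$ | | ● | | ● | | ● | | |
| $p_4=1/4=0.00111\ldots$ | | | | ● | | | | ● |

*Figure 1: One cycle of the binary rule for four blocks. A dot marks an updated block.*

Two further results describe how much more one can ask for. No prescribed or randomly drawn rule, even one tuned to the problem, improves by more than an absolute constant the work our rules need to halve the gap (Theorem 4.2). And if the deterministic rule must repeat a word made of the same updates as the stochastic one, a lossless comparison requires an entropy of at most two bits (Theorem 5.1).

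**Outline.** Section 2 presents the update rules. Section 3 proves the matrix inequality and the comparison theorems. Section 4 treats optimality, and Section 5 the sharpness of the results.

**Notations.** We write $U_\ell:\mathcal H_\ell\to\mathcal H$ for the canonical injection, and $\operatorname{prox}_{\tau g}(y)$ for the set of minimizers of $g+\|\cdot-y\|^2/(2\tau)$. If a matrix $M$ has a real spectrum, its eigenvalues are $\lambda_1(M)\ge\lambda_2(M)\ge\dots$, and $\operatorname{neg}(M)$ is the number of negative ones. The spectral radius is $\rho(M)$.

A word $w=w_1\dots w_K$ has length $|w|=K$. It is a palindrome if it equals its reversal. Given matrices $(T_a)$ indexed by the letters, we set

$$
T_w=T_{w_K}\cdots T_{w_1},\qquad \Delta(w,T)=\sum_{t=1}^K(\mathrm{Id}-T_{w_t}).
$$

## 2 Block-coordinate update rules

### 2.1 Existing strategies

An *update* $a$ consists of a possibly empty set $\mathbb I_a\subset\{1,\dots,L\}$ and of positive step sizes $(\tau_{a,\ell})_{\ell\in\mathbb I_a}$. A *rule* is a sequence $(a_n)_{n\ge1}$ of updates. The BC-PG algorithm reads

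$$
\begin{cases}
x_\ell^{n}\in\operatorname{prox}_{\tau_{a_n,\ell}\,g_\ell}\big(x_\ell^{n-1}-\tau_{a_n,\ell}\nabla_\ell f(\mathbf x^{n-1})\big)&\text{if }\ell\in\mathbb I_{a_n},\\
x_\ell^n=x_\ell^{n-1}&\text{otherwise.}
\end{cases} \tag{2}
$$

**Definition 1. Admissible update.** An update $a$ is *admissible* if, for every $\mathbf x$ and every $\mathbf v$ supported on the blocks of $\mathbb I_a$,

$$
f(\mathbf x+\mathbf v)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf v\rangle+\sum_{\ell\in\mathbb I_a}\frac{\|v_\ell\|^2}{2\tau_{a,\ell}}.
$$

The step-size condition of the non-convex analysis in [1] implies admissibility. Removing blocks from an admissible update leaves it admissible.

We compare two kinds of rules.

1. *Stochastic rules.* The $a_n$ are independent, with a common law $\pi$ on a finite set of updates. The *marginals* are $p_\ell=\mathsf P(\ell\in\mathbb I_{a_n})$.
2. *Essentially cyclic rules.* The rule is deterministic, and for some $K$ every block is updated in any $K$ consecutive iterations.

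The stochastic V-scheme of [1, Appendix B] is of the first kind. It always updates block $1$, and it updates block $\ell+1$ only when block $\ell$ is updated. The conditional probability proposed there is $1/m$, where $m$ is the number of iterations per coarse level.

### 2.2 Proposed rules

**Definition 2. Binary rule.** Fix step sizes $\tau_1,\dots,\tau_L$, numbers $p_\ell\in(0,1]$, and binary expansions $p_\ell=\sum_{i\ge1}b_{\ell,i}2^{-i}$. Let update $i$ act on $\mathbb I_i=\{\ell: b_{\ell,i}=1\}$ with these step sizes. The *binary rule* applies update $i$ at iteration $n$ when $n\equiv2^{i-1}\pmod{2^i}$.

This pattern is that of the binary rate multiplier of digital electronics. We analyse it through a larger family of words. For a letter $a$, let $\sigma_a$ be the substitution that fixes $a$ and replaces every other letter $b$ by $ab$.

**Definition 3. Standard word.** A word is *standard* if it equals $\sigma_{a_1}\circ\dots\circ\sigma_{a_s}(c)$ for some $s\ge0$ and some letters $a_1,\dots,a_s,c$.

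These are the standard words of the theory of episturmian sequences [16]. Up to a cyclic shift, they are the epichristoffel words of [17].

**Ruler words.** Let $m_1,\dots,m_r\ge1$ be integers. Set $M_1=1$, $M_{i+1}=m_iM_i$ and $K=M_{r+1}$. The associated *ruler word* is

$$
w_t=\max\{i\le r+1:\ M_i\text{ divides }t\},\qquad 1\le t\le K.
$$

It is standard, since it equals $\sigma_1^{m_1-1}\circ\dots\circ\sigma_r^{m_r-1}(r+1)$. A letter $i\le r$ occurs $(m_i-1)K/M_{i+1}$ times, and the letter $r+1$ occurs only at the end. Since $w_{K-t}=w_t$, the prefix $z=w_1\dots w_{K-1}$ is a palindrome, which we call the *ruler palindrome*.

We call an *$r$-window* a set of iterations $\{k2^r+1,\dots,(k+1)2^r\}$ with $k\ge0$.

**Lemma 2.1. Structure of the binary rule.**

1. The first $2^r-1$ updates of any $r$-window form the ruler palindrome with $m_1=\dots=m_r=2$. They update block $\ell$ exactly $N_\ell^{(r)}=\sum_{i\le r}b_{\ell,i}2^{r-i}$ times, and $2^rp_\ell-1\le N_\ell^{(r)}\le2^rp_\ell$.
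2. The first $n$ iterations split into at most $\log_2(n+1)$ windows. Hence the number of updates of block $\ell$ differs from $np_\ell$ by at most $\log_2(n+1)$.
3. Block $\ell$ is updated in any $\lfloor2/p_\ell\rfloor$ consecutive iterations, so the rule is essentially cyclic.
4. If all the $2^rp_\ell$ are integers, the rule repeats a ruler word of length $2^r$ in which block $\ell$ is updated exactly $2^rp_\ell$ times.

*Proof.* For $1\le t<2^r$, the integers $k2^r+t$ and $t$ are divisible by the same powers of two. This gives item 1. For item 2, write $n$ as a sum of distinct powers of two in decreasing order. For item 3, let $i$ be the position of the first nonzero digit of $p_\ell$. Update $i$ recurs with period $2^i\le2/p_\ell$.

In item 4, the tail $\sum_{i>r}b_{\ell,i}2^{r-i}$ equals $0$ or $1$. So $b_{\ell,i}$ does not depend on $i>r$, all updates $i>r$ coincide, and $N_\ell^{(r)}+b_{\ell,r+1}=2^rp_\ell$. ∎

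## 3 Comparison with the stochastic algorithm

### 3.1 Preliminaries on products of positive semidefinite matrices

The key step is to undo one substitution. This preserves the spectrum of the product, and it changes $\Delta$ only by a congruence and the addition of a square.

**Lemma 3.1. Elimination of a letter.** Let the matrices $(T_b)$ be positive semidefinite, and let $w=\sigma_a(v)$. Set $T'_a=T_a$, and $T'_b=T_a^{1/2}T_bT_a^{1/2}$ for $b\ne a$. Then $T_w$ and $T'_v$ have the same characteristic polynomial, and

$$
\Delta(v,T')=T_a^{1/2}\,\Delta(w,T)\,T_a^{1/2}+|v|\,(\mathrm{Id}-T_a)^2. \tag{3}
$$

*Proof.* For every letter $b$, including $b=a$, we have $T_a^{1/2}T_{\sigma_a(b)}=T'_bT_a^{1/2}$. Hence $T_a^{1/2}T_w=T'_vT_a^{1/2}$. If $T_a$ is invertible, the two products are similar. The general case follows by replacing $T_a$ with $T_a+\eta\,\mathrm{Id}$ and letting $\eta\downarrow0$.

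Let $k=|v|$. Let $q$ be the number of positions where $v_t\neq a$, and $R$ the sum of the $T_{v_t}$ over these positions. The word $w$ contains these $q$ letters and $k$ copies of $a$. Therefore

$$
\begin{aligned}
T_a^{1/2}\Delta(w,T)T_a^{1/2}&=(k+q)T_a-kT_a^2-T_a^{1/2}RT_a^{1/2},\\
\Delta(v,T')&=k\,\mathrm{Id}-(k-q)T_a-T_a^{1/2}RT_a^{1/2}.
\end{aligned}
$$

Subtracting the first line from the second gives (3). ∎

**Theorem 3.2. Arithmetic-geometric mean inequality for standard words.** Let $w$ be a standard word of length $K$, and let the $(T_a)$ be positive semidefinite. Then the eigenvalues of $T_w$ are real and nonnegative, and for every $j$,

$$
\lambda_j\big(T_{w_K}\cdots T_{w_1}\big)\le\lambda_j\Big(\frac{T_{w_1}+\dots+T_{w_K}}K\Big)^K. \tag{4}
$$

*Proof.* We first prove the following claim by induction on the number of substitutions: $T_w$ has a nonnegative spectrum, and at most $\operatorname{neg}\Delta(w,T)$ of its eigenvalues exceed $1$.

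The claim is clear for a single letter. Let $w=\sigma_a(v)$, and assume the claim for $v$. Multiplying a symmetric matrix on both sides by $T_a^{1/2}$ cannot increase its number of negative eigenvalues. Neither can adding a positive semidefinite matrix. Thus (3) gives

$$
\operatorname{neg}\Delta(v,T')\le\operatorname{neg}\Delta(w,T).
$$

The $T'_b$ are positive semidefinite, and $T_w$ has the same eigenvalues as $T'_v$. The claim for $w$ follows.

Now let $\bar T=K^{-1}\sum_tT_{w_t}$, take $\theta>\lambda_j(\bar T)$, and apply the claim to the family $(T_a/\theta)$. The matrix $K(\mathrm{Id}-\bar T/\theta)$ has at most $j-1$ negative eigenvalues, so $\lambda_j(T_w)\le\theta^K$. It remains to let $\theta\downarrow\lambda_j(\bar T)$. ∎

The case $w=ab$ is the inequality of [12]. The next two results turn (4) into non-asymptotic bounds.

**Corollary 3.3. Ruler palindromes.** Let $z$ be a ruler palindrome of length $K-1$, let $0\preceq T_a\preceq\mathrm{Id}$, and suppose that $\Delta(z,T)\succeq\mu\,\mathrm{Id}$. Then

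$$
\|T_z\|\le(1-\mu/K)^K\le e^{-\mu}.
$$

*Proof.* Apply Theorem 3.2 to the ruler word with $T_{r+1}=\mathrm{Id}$. The product is $T_z$, which is symmetric. The mean is $\mathrm{Id}-\Delta(z,T)/K$. ∎

**Lemma 3.4. Powers of a standard word.** If $w$ is standard and $0\preceq T_a\preceq\mathrm{Id}$, then for all $j$ and all $k\ge1$,

$$
\lambda_j\big((T_w^k)^*T_w^k\big)\le\lambda_j(T_w)^{2k-1}.
$$

*Proof.* We recall the classical fact that $w$ is a product of two possibly empty palindromes. This is true for a letter. Suppose that it is true for $uv$, where we may take the palindrome $v$ nonempty. For any palindrome $y$, the word $\sigma_a(y)a$ is a palindrome. Removing the first and last letters of $\sigma_a(v)a$ therefore gives a palindrome $v'$, and $\sigma_a(uv)=(\sigma_a(u)a)\,v'$.

The matrix of a palindrome has the form $X^*X$ or $X^*T_cX$ with $\|X\|\le1$. Hence $T_w=PQ$ with $0\preceq P,Q\preceq\mathrm{Id}$. Set $M=Q^{1/2}PQ^{1/2}$, which has the same eigenvalues as $T_w$. Since $P^2\preceq P$,

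$$
(T_w^k)^*T_w^k=(QP)^{k-1}QP^2Q(PQ)^{k-1}\preceq Q^{1/2}M^{2k-1}Q^{1/2}.
$$

The conclusion follows from $\|Q\|\le1$. ∎

The exponent $2k-1$ is the familiar one for two alternating projections [18].

### 3.2 Assumptions on the functions

We begin with quadratic problems. Section 3.5 treats non-smooth and non-convex ones.

**Assumption 1.** The functions $f$ and $g_\ell$ are convex and quadratic, and $\Psi$ is nonconstant with a minimizer $\widehat{\mathbf x}$.

Let $H$ and $G_\ell$ be the Hessians of $\Psi$ and $g_\ell$. We use the error variable $e^n=H^{1/2}(\mathbf x^n-\widehat{\mathbf x})$, for which $\Psi(\mathbf x^n)-\min\Psi=\frac12\|e^n\|^2$. On the range of $H$, define

$$
B_\ell(\tau)=H^{1/2}U_\ell(\tau^{-1}\mathrm{Id}+G_\ell)^{-1}U_\ell^*H^{1/2},\qquad T_a=\mathrm{Id}-\sum_{\ell\in\mathbb I_a}B_\ell(\tau_{a,\ell}). \tag{5}
$$

Each $B_\ell(\tau)$ is positive semidefinite and nondecreasing in $\tau$.

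**Lemma 3.5. Error propagation.** Under Assumption 1, $e^n=T_{a_n}e^{n-1}$. If $a$ is admissible, then $0\preceq T_a\preceq\mathrm{Id}$.

*Proof.* For an updated block, the optimality condition in (2) is

$$
(\tau^{-1}\mathrm{Id}+G_\ell)(x_\ell^n-x_\ell^{n-1})=-U_\ell^*H(\mathbf x^{n-1}-\widehat{\mathbf x}).
$$

This gives the recursion. Let $U$ be the injection of the blocks of $\mathbb I_a$, and let $D=\bigoplus_{\ell\in\mathbb I_a}(\tau_{a,\ell}^{-1}\mathrm{Id}+G_\ell)^{-1}$. Admissibility yields $U^*HU\preceq D^{-1}$. Thus $X=H^{1/2}UD^{1/2}$ has norm at most one, and $T_a=\mathrm{Id}-XX^*$. ∎

We measure the performance of a rule by the operator

$$
E_n=\mathsf E\big[(T_{a_n}\cdots T_{a_1})^*(T_{a_n}\cdots T_{a_1})\big].
$$

The expected objective gap after $n$ iterations is $\frac12\langle E_ne^0,e^0\rangle$. In particular, $\|E_n\|$ is the expected relative gap from the worst starting point of the given problem.

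For a stochastic rule, set

$$
\bar T=\sum_a\pi_aT_a,\qquad \lambda=\lambda_1(\bar T).
$$

Then $\mathsf E[e^n]=\bar T^ne^0$, so for admissible updates $\lambda$ is the linear rate of the expected iterate. Jensen's inequality gives

$$
E_n^{\rm sto}\succeq\bar T^{2n},\qquad\text{and hence}\qquad\|E_n^{\rm sto}\|\ge\lambda^{2n}. \tag{6}
$$

Matching $\lambda$ is therefore enough to match the actual expected performance of the stochastic algorithm.

### 3.3 Main result: derandomization without loss

**Theorem 3.6. Standard rules.** Suppose that Assumption 1 holds. Let $w$ be a standard word of $K$ admissible updates. Compare the periodic rule $www\dots$ with the stochastic rule whose law is given by the letter frequencies of $w$. Then, for all $j$, all $k\ge1$ and all $n\le(k-\frac12)K$,

$$
\lambda_j\big(E^{\rm det}_{kK}\big)\le\lambda_j(\bar T)^{(2k-1)K}\le\lambda_j\big(E_n^{\rm sto}\big). \tag{7}
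$$

*Proof.* The first inequality combines Lemma 3.5, Lemma 3.4 and Theorem 3.2. The second follows from (6) and $0\preceq\bar T\preceq\mathrm{Id}$. ∎

The deterministic rule is thus delayed by at most half a cycle over the entire run. Since (7) holds for every $j$, it also compares traces, that is, average gaps for an isotropic random $e^0$.

Most laws $\pi$ are not the frequencies of a standard word. However, with fixed step sizes, $\bar T$ depends only on the marginals. Parallel updates let us regroup the blocks into a standard word without changing these marginals.

**Theorem 3.7. Binary rule.** Suppose that Assumption 1 holds and that the update of all blocks with step sizes $(\tau_\ell)$ is admissible. Consider any stochastic rule with these step sizes and marginals $p\in(0,1]^L$. Let $p_{\min}=\min_\ell p_\ell$. The binary rule associated with $p$ has the following properties.

1. Its linear rate is at least as good as the stochastic one:
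$$
\limsup_{n\to\infty}\|E_n^{\rm det}\|^{1/n}\le\lambda^2\le\inf_{n\ge1}\|E_n^{\rm sto}\|^{1/n}.
$$
2. If $\lambda>0$ and $\kappa=(1-\lambda)/(\lambda p_{\min})$, then $\|E_n^{\rm det}\|\le(n+1)^{3\kappa}\lambda^{2n}$ for all $n$.
3. If $K=2^r$ and all the $Kp_\ell$ are integers, then (7) holds. If moreover all the expansions are finite, then for all $j$ and $k$,
$$
\lambda_j\big(E_{kK}^{\rm det}\big)\le\lambda_j(\bar T)^{2kK}\le\lambda_j\big(E_{kK}^{\rm sto}\big).
$$

*Proof.* Write $B_\ell=B_\ell(\tau_\ell)$. All the updates are admissible, and

$$
\sum_\ell p_\ell B_\ell=\mathrm{Id}-\bar T\succeq(1-\lambda)\,\mathrm{Id}.
$$

Let $z$ be the palindrome that begins each $r$-window. By Lemma 2.1, $N_\ell^{(r)}\ge(2^r-1/p_{\min})\,p_\ell$. Hence

$$
\Delta(z,T)=\sum_\ell N_\ell^{(r)}B_\ell\succeq\big(2^r-1/p_{\min}\big)(1-\lambda)\,\mathrm{Id},
$$

the inequality being trivial if the first factor is negative. The last update of the window has norm at most one. By Corollary 3.3, the product $W$ over any $r$-window therefore satisfies

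$$
\|W\|\le\Big(\lambda+\frac{1-\lambda}{2^rp_{\min}}\Big)^{2^r}. \tag{8}
$$

**1.** Apply (8) to the $\lfloor n/2^r\rfloor$ complete $r$-windows, and bound the remaining factors by one. Let $n\to\infty$, and then $r\to\infty$. The second inequality is (6).

**2.** The right-hand side of (8) is at most $e^\kappa\lambda^{2^r}$. Item 2 of Lemma 2.1 then gives $\|E_n^{\rm det}\|\le e^{2\kappa\log_2(n+1)}\lambda^{2n}$, and $2/\ln2<3$.

**3.** By item 4 of Lemma 2.1, the rule repeats a ruler word $w$ whose mean is exactly $\bar T$. So the proof of Theorem 3.6 applies. If the expansions are finite, the last update of $w$ is empty. Then $T_w=T_z$ is symmetric, so $E_{kK}^{\rm det}=T_w^{2k}$. We conclude by (4) and (6). ∎

### 3.4 Some consequences for multilevel rules

The active sets of the binary rule need not be nested. In the following two cases, Theorem 3.6 preserves the hierarchy and also allows the step sizes to depend on the level.

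**The stochastic V-scheme.** Suppose that the conditional probabilities are $1/m_1,\dots,1/m_{L-1}$, with integers $m_\ell$. Let the letter $i$ update blocks $1,\dots,i$. The ruler word has exactly the frequencies of the V-scheme. Hence (7) holds, for any number of levels, for the rule

$$
\text{update block }\ell\text{ at iteration }n\iff m_1\cdots m_{\ell-1}\text{ divides }n.
$$

For $m_\ell=2$, the levels are visited in the order $1,2,1,3,1,2,1,4,\dots$, which follows the recursion of a multigrid W-cycle [19].

**Two levels.** By Euclid's algorithm, every pair of coprime positive integers is the pair of letter counts of a standard word. Thus (7) covers every rational proportion of coarse and full updates.

### 3.5 Non-smooth and non-convex regularization

The binary rule is essentially cyclic. Under the Kurdyka-Łojasiewicz and step-size assumptions of [1, Section 3], its iterates therefore converge to a critical point. We now compare rates at such a point $\widehat{\mathbf x}$, under nondegeneracy conditions of the kind used for active-set identification [20, 21].

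**Assumption 2.** The $g_\ell$ are proper, lower semicontinuous and bounded below. The function $f$ is $C^2$ near $\widehat{\mathbf x}$, and every block belongs to some update in use. Set $\widehat v_\ell=\nabla_\ell f(\widehat{\mathbf x})$. There are subspaces $\mathcal M_\ell\subset\mathcal H_\ell$, with $\mathcal M=\bigoplus_\ell\mathcal M_\ell\ne\{0\}$, such that the following hold.

- **A1** The restriction of $g_\ell$ to $\widehat x_\ell+\mathcal M_\ell$ is $C^2$ near $\widehat x_\ell$, with Hessian $G_\ell$ at $\widehat x_\ell$. If $P_\ell$ is the projection onto this affine space, then for some $\delta>0$ and all $u$ near $\widehat x_\ell$,
$$
g_\ell(u)\ge g_\ell(P_\ell u)-\langle\widehat v_\ell,u-P_\ell u\rangle+\delta\|u-P_\ell u\|.
$$
- **A2** For every step size $\tau$ used on block $\ell$, $\operatorname{prox}_{\tau g_\ell}(\widehat x_\ell-\tau\widehat v_\ell)=\{\widehat x_\ell\}$.
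- **A3** The Hessian $H$ at $\widehat{\mathbf x}$ of the restriction of $\Psi$ to $\widehat{\mathbf x}+\mathcal M$ is positive definite.

For the log-sum penalty $\alpha\sum_i\log(|x_i|+\eta)$ used in [1], take for $\mathcal M$ the vectors supported on the support of $\widehat{\mathbf x}$. Then A1 holds as soon as $|\partial_if(\widehat{\mathbf x})|<\alpha/\eta$ outside that support.

We define $T_a$, $\bar T$ and $\lambda$ on $\mathcal M$ as in Section 3.2, using these Hessians. The following lemma is proved in Appendix A.

**Lemma 3.8. Identification and linearization.** Suppose that Assumption 2 holds, and let $a$ be an admissible update in use. Near $\widehat{\mathbf x}$, this update sends each block $\ell\in\mathbb I_a$ into $\widehat x_\ell+\mathcal M_\ell$. Its restriction to $\widehat{\mathbf x}+\mathcal M$ is locally a $C^1$ map that fixes $\widehat{\mathbf x}$, with derivative $H^{-1/2}T_aH^{1/2}$ there. Moreover, $B_\ell(\tau_{a,\ell})\succeq0$ and $0\preceq T_a\preceq\mathrm{Id}$.

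**Theorem 3.9. Local comparison.** Suppose that Assumption 2 holds. Consider a deterministic rule and a stochastic rule related as in Theorem 3.6 or Theorem 3.7.

1. If the deterministic iterates converge to $\widehat{\mathbf x}$, then $\limsup_n\|\mathbf x^n-\widehat{\mathbf x}\|^{1/n}\le\lambda<1$.
2. Suppose that the stochastic iterates satisfy $\mathsf E\|\mathbf x^n-\widehat{\mathbf x}\|\le C\theta^n\|\mathbf x^0-\widehat{\mathbf x}\|$ for all $n$ and all $\mathbf x^0\in\widehat{\mathbf x}+\mathcal M$ near $\widehat{\mathbf x}$. Then $\theta\ge\lambda$.

*Proof.* **1.** Since $H\succ0$ and every block is used, $\mathrm{Id}-\bar T\succ0$, so $\lambda<1$. By Lemma 3.8, the iterates eventually lie in $\widehat{\mathbf x}+\mathcal M$. The proofs of (7) and (8) use only formula (5) and the matrix inequalities stated in that lemma, so they apply here.

Fix $\theta>\lambda$. By (7) with $k$ large, or by (8) with $r$ large, there is an $m$ such that

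$$
\|T_{a_{(q+1)m}}\cdots T_{a_{qm+1}}\|<\theta^m\qquad\text{for all }q\ge0.
$$

In the variable $e=H^{1/2}(\mathbf x-\widehat{\mathbf x})$, these products are the derivatives at $0$ of finitely many $C^1$ maps fixing $0$. Hence $\|e^{(q+1)m}\|\le\theta^m\|e^{qm}\|$ for all large $q$. The intermediate errors are at most a constant times $\|e^{qm}\|$. We conclude by letting $\theta\downarrow\lambda$.

**2.** For fixed $n$, the map $\mathbf x^0\mapsto\mathsf E[\mathbf x^n]$ is locally a finite average of $C^1$ maps. Its derivative at $\widehat{\mathbf x}$ is $H^{-1/2}\bar T^nH^{1/2}$, whose norm is at least $\lambda^n$. Thus $\lambda^n\le C\theta^n$ for all $n$. ∎

## 4 Ruler rules as nearly optimal block-coordinate rules

We return to Assumption 1, and we now compare our rules with all other rules. Suppose that updating block $\ell$ costs $c_\ell>0$. The *work* of a sequence that updates block $\ell$ exactly $N_\ell$ times is $\sum_\ell c_\ell N_\ell$. This model has no separate charge for switching between blocks.

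### 4.1 A lower bound for arbitrary rules

For projections, the next inequality is Gao's quantum union bound [22]; see also [23]. We include a proof for positive semidefinite contractions.

**Lemma 4.1. Union bound.** If $0\preceq T_a\preceq\mathrm{Id}$, then every word $u$ satisfies $\mathrm{Id}-T_u^*T_u\preceq4\Delta(u,T)$.

*Proof.* Let $n=|u|$, $R_t=\mathrm{Id}-T_{u_t}$, $e^t=T_{u_t}e^{t-1}$ and $d=\|e^0\|^2-\|e^n\|^2$. Since $2R_t-R_t^2\succeq R_t$, telescoping gives $\sum_t\langle R_te^{t-1},e^{t-1}\rangle\le d$. By the Cauchy–Schwarz inequality,

$$
d\le2\langle e^0,e^0-e^n\rangle=2\sum_t\langle e^0,R_te^{t-1}\rangle\le2\sqrt d\,\Big(\sum_t\langle R_te^0,e^0\rangle\Big)^{1/2}.
$$

Hence $d\le4\langle\Delta(u,T)e^0,e^0\rangle$. ∎

### 4.2 Work of the binary and ruler rules

Fix step sizes $\bar\tau_\ell$, let $B_\ell=B_\ell(\bar\tau_\ell)$, and define

$$
\mathcal S=\min\Big\{\sum_\ell c_\ell\nu_\ell:\ \nu\ge0,\ \sum_\ell\nu_\ell B_\ell\succeq\mathrm{Id}\Big\},\qquad
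\gamma=1+\max_j\frac1{c_j}\sum_{\ell<j}2^{j-\ell-1}c_\ell.
$$

This semidefinite program is feasible, because $\sum_\ell B_\ell$ is positive definite on the range of $H$. Programs of this kind are used to optimize sampling probabilities [24, 25].

**Theorem 4.2. Optimality on each problem.** Suppose that Assumption 1 holds, and let $\epsilon\in(0,1)$.

1. Consider any sequence of $n$ admissible updates with step sizes at most $\bar\tau_\ell$. It may be random and arbitrarily correlated, but it does not depend on $\mathbf x^0$. If $\|E_n\|\le\epsilon$, its expected work is at least $\frac14(1-\epsilon)\mathcal S$.
2. If the update of all blocks with step sizes $(\bar\tau_\ell)$ is admissible, some binary rule achieves $\|E_n\|\le\epsilon$ with work at most $\frac12\mathcal S\ln(1/\epsilon)+\sum_\ell c_\ell$.
3. If each single-block update with step size $\bar\tau_\ell$ is admissible, some ruler palindrome of these updates achieves $\|E_n\|\le\epsilon$ with work at most $\frac\gamma2\mathcal S\ln(1/\epsilon)+(2\gamma-1)c_L$.

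*Proof.* **1.** Lemma 4.1 and the monotonicity of $B_\ell(\cdot)$ give

$$
(1-\epsilon)\,\mathrm{Id}\preceq\mathrm{Id}-E_n\preceq4\sum_\ell\mathsf E[N_\ell]\,B_\ell.
$$

So $\nu_\ell=4\,\mathsf E[N_\ell]/(1-\epsilon)$ is feasible, which proves the bound.

For the other two items, let $\nu$ be optimal and set $\mu=\frac12\ln(1/\epsilon)$. By Corollary 3.3, it suffices to find a ruler palindrome that updates each block $\ell$ at least $\mu\nu_\ell$ times.

**2.** Let $N_\ell=\lfloor\mu\nu_\ell\rfloor+1$, and choose $2^r>\max_\ell N_\ell$. Run one $r$-window of the binary rule for the finite expansions of $p_\ell=N_\ell/2^r$. Its work is $\sum_\ell c_\ell N_\ell\le\mu\mathcal S+\sum_\ell c_\ell$.

**3.** Set $K_{L+1}=1$ and, for $\ell=L,\dots,1$,

$$
m_\ell=1+\lceil\mu\nu_\ell/K_{\ell+1}\rceil,\qquad K_\ell=m_\ell K_{\ell+1}.
$$

In the ruler palindrome with these parameters, the letter $\ell$ occurs $N_\ell=(m_\ell-1)K_{\ell+1}$ times, and

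$$
\mu\nu_\ell\le N_\ell\le\mu\nu_\ell+K_{\ell+1}.
$$

Since $K_\ell=N_\ell+K_{\ell+1}\le\mu\nu_\ell+2K_{\ell+1}$, a backward induction yields

$$
K_{\ell+1}\le2^{L-\ell}+\mu\sum_{j>\ell}2^{j-\ell-1}\nu_j.
$$

Consequently,

$$
\sum_\ell c_\ell N_\ell\le\mu\sum_j\nu_j\Big(c_j+\sum_{\ell<j}2^{j-\ell-1}c_\ell\Big)+\sum_\ell2^{L-\ell}c_\ell\le\gamma\mu\mathcal S+(2\gamma-1)c_L.\qquad∎
$$

Take $\epsilon=1/2$. In the setting of item 2, a binary rule halves the gap with at most $4\ln2<2.8$ times the optimal work, plus one full update.

**Wavelet hierarchies.** Let the blocks be the scales of a two-dimensional wavelet transform, with costs proportional to their sizes. Then $c_2=3c_1$, and $c_{\ell+1}=4c_\ell$ for $\ell\ge2$. The sums $s_j=\sum_{\ell<j}2^{j-\ell-1}c_\ell$ satisfy $s_2=c_1$ and $s_{j+1}=2s_j+c_j$. By induction $s_j\le c_j/2$, so $\gamma\le3/2$.

Assume that the diagonal blocks of $\nabla^2f$ are nonzero, and take $\bar\tau_\ell=1/\|U_\ell^*\nabla^2f\,U_\ell\|$. No admissible update has a longer step on block $\ell$, so item 1 covers all admissible active sets and step sizes. Hence a ruler rule halves the gap with at most $6\ln2<4.2$ times the optimal work, plus two full updates. This constant depends neither on the degradation operator nor on the number of scales.

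## 5 Sharpness of the results

### 5.1 An entropy threshold

Theorem 3.7 regroups the blocks. Regrouping may be inadmissible if the stochastic rule takes long steps on few blocks. It is then natural to ask which frequencies allow an inequality like (4).

Call a word $w$ of length $K$ *dominant* if $\rho(T_w)\le\|\bar T\|^K$ for all positive semidefinite families, where $\bar T=K^{-1}\sum_tT_{w_t}$. Standard words are dominant.

**Theorem 5.1. Two bits of entropy.** Let $w$ be a word of length $K$ with letter frequencies $\pi_1\ge\dots\ge\pi_L>0$. Let $h=\sum_a\pi_a\log_2(1/\pi_a)$.

1. If $h>2$, then $w$ is not dominant. There is a least-squares problem, on which letter $a$ is an admissible update of block $a$, such that $\rho(T_w)^{1/K}\ge2^{h-2}\lambda>0$.
2. If $h>3$, there are such a problem and a $\theta>0$ for which $\|E_n^{\rm sto}\|\le\theta^n$ and $\|E_{kK}^{\rm det}\|\ge(2^{h-3}\theta)^{kK}$ for all $n$ and $k$.
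3. If $w$ is dominant, then $\pi_{i+4}<\pi_i/2$ for all $i\le L-4$.

The constant $2$ in item 1 cannot be lowered.

*Proof.* **1 and 2.** Here $L\ge5$. A cyclic shift does not change $\rho(T_w)$. So we may write $w=a_1^{k_1}\dots a_R^{k_R}$, with $a_i\ne a_{i+1}$ for indices modulo $R$. Let $(\xi_i)_{i\in\mathbb Z/R\mathbb Z}$ be the canonical basis of $\mathbb R^R$, and set

$$
v_i=\frac{\xi_{i-1}+\xi_i}{\sqrt2},\qquad\Pi_a=\sum_{i:\,a_i=a}v_iv_i^*.
$$

The vectors in each sum are orthonormal, so $\Pi_a$ is an orthogonal projection with nonnegative entries. The symmetric matrix $\sum_a\Pi_a$ has all row sums equal to $2$, so its norm is $2$.

The entry $(i,i-1)$ of $\Pi_{a_i}$ is $1/2$. Hence the nonnegative matrix $\Pi_w=\Pi_{a_R}\cdots\Pi_{a_1}$ has a diagonal entry at least $2^{-R}$. It follows that $\rho(\Pi_w)\ge2^{-K}$.

For $\alpha\in\{1,\frac12\}$, let $T_a=(\pi_L/\pi_a)^\alpha\,\Pi_a$. Then $0\preceq T_a\preceq\mathrm{Id}$, and

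$$
\rho(T_w)^{1/K}\ge\tfrac12\big(2^h\pi_L\big)^\alpha,\qquad\Big\|\sum_a\pi_aT_a^{1/\alpha}\Big\|=2\pi_L.
$$

The choice $\alpha=1$ gives the inequality of item 1. For $\alpha=\frac12$, each stochastic step multiplies $\mathsf E\|e\|^2$ by at most $\theta=2\pi_L$. On the other hand, $\|E_{kK}^{\rm det}\|\ge\rho(T_w)^{2k}\ge(2^{h-3}\theta)^{kK}$. This gives the inequalities of item 2.

It remains to realize these matrices. Take $g_a=0$ and $f(\mathbf x)=\frac12\|y\|^2$, where $y=\sum_a(\mathrm{Id}-T_a)^{1/2}x_a$. The update of block $a$ with step size $1$ is admissible, and it maps $y$ to $T_ay$.

A vector orthogonal to all possible residuals $y$ is fixed by every $T_a$, and hence by every $\Pi_a$. It must vanish, because $\|\sum_a\Pi_a\|=2<L$. So $y$ ranges over all of $\mathbb R^R$, and it corresponds isometrically to the error variable $e$.

**3.** Deleting all occurrences of some letters preserves dominance. Indeed, one can assign to the deleted letters the matrix $t\,\mathrm{Id}$, where $t$ is the norm of the mean of the remaining word.

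Suppose that $\pi_{i+4}\ge\pi_i/2$, and keep only the letters $i,\dots,i+4$. Their frequencies are proportional to five numbers $y_a\in[1,2]$, with sum $s$. Since $y_a^2\le3y_a-2$,

$$
\sum_ay_a^2\le3s-10\le\tfrac9{40}s^2.
$$

By Jensen's inequality, the entropy of the remaining word is at least $\log_2\big(s^2/\sum_ay_a^2\big)\ge\log_2(40/9)>2$. This contradicts item 1.

Finally, the ruler word with $m_1=\dots=m_r=2$ is dominant, and its entropy is $2-2^{1-r}$. ∎

Thus a dominant word must give geometrically decreasing priorities to its letters. The words behind the binary rule approach the largest possible entropy.

### 5.2 Two examples

**The order of the updates matters.** Take two scalar blocks, $g=0$ and unit step sizes. Let $H$ have eigenvalues $\eta\in(0,1)$ and $1$. Suppose that the first coordinate vector has components $(\sqrt{1-s},\sqrt s)$ in the eigenbasis, with $0<s<1$. In this basis, the coarse and full updates are

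$$
C=\mathrm{Id}-uu^*,\quad u=\big(\sqrt{\eta(1-s)},\sqrt s\big),\qquad F=\operatorname{diag}(1-\eta,0).
$$

Consider a cycle of $a$ coarse updates followed by $b\ge1$ full ones, and let $K=a+b$. We have $\rho(F^bC^a)=(1-\eta)^b(C^a)_{11}$. The matrix $K(\mathrm{Id}-\bar T)$ has determinant $Kb\eta$ and trace $b+as+O(\eta)$. As $\eta\to0$, we obtain

$$
1-\rho(F^bC^a)\sim\eta\Big(b+\sum_{i=1}^a(1-s)^i\Big),\qquad1-\lambda^K\sim\eta\,\frac{Kb}{b+as}.
$$

For $K=b^2$ and $s=1/b$, the grouped rule is slower than the expected stochastic iterate by a factor larger than $\sqrt K/4$.

The experiment in [1] uses $a=8$ and $b=2$. For $s=1/2$, the coefficients of $\eta$ over ten iterations are as follows, a larger value meaning faster convergence.

| Rule | Coefficient |
|---|---|
| 8 coarse updates, then 2 full ones | $3-2^{-8}\approx3.00$ |
| Expected stochastic iterate | $10/3\approx3.33$ |
| Standard word (4 coarse, 1 full), twice | $31/8\approx3.88$ |

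**The step-size condition matters.** Take $L=1$, $f(x)=x^2/2$, $g=0$ and any $\tau>1$. For $p=1/\tau$, the expected stochastic iterate vanishes after one step. Each actual update multiplies $x$ by $1-\tau\neq0$. So the comparison with the expected iterate fails for every step size beyond the admissible range.

## 6 Conclusion

For step sizes that allow a full update, parallel essentially cyclic rules can replace independent sampling with any marginals, without loss in the linear rate. This holds on every convex quadratic problem, and locally at nondegenerate minimizers of (1). On quadratic problems, the same family of rules halves the gap with nearly optimal work. The underlying matrix inequality has a sharp entropy threshold of two bits.

Our comparisons concern expected errors and not almost sure rates. We have not proved a global comparison for non-quadratic problems. If the expected gap replaces the expected iterate as the benchmark, our results place the entropy threshold between two and three bits, and its exact value remains open.

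## Appendix A. Proof of Lemma 3.8

Fix $\ell\in\mathbb I_a$. Write $\tau=\tau_{a,\ell}$ and $\widehat y=\widehat x_\ell-\tau\widehat v_\ell$. Let $y\to\widehat y$ and $u\in\operatorname{prox}_{\tau g_\ell}(y)$, a nonempty set because $g_\ell$ is proper, lower semicontinuous and bounded below. Then

$$
g_\ell(u)+\frac{\|u-y\|^2}{2\tau}\le g_\ell(\widehat x_\ell)+\frac{\|\widehat x_\ell-y\|^2}{2\tau}.
$$

Hence $u$ stays bounded. By lower semicontinuity and A2, its only cluster point is $\widehat x_\ell$, so $u\to\widehat x_\ell$.

Comparing $u$ with $P_\ell u$ in the proximal problem and using A1, we get

$$
0\ge\delta\|u-P_\ell u\|+\Big\langle\frac{P_\ell u-y}\tau-\widehat v_\ell,\ u-P_\ell u\Big\rangle.
$$

The first argument of the scalar product tends to zero. Thus $u=P_\ell u$ for $y$ close to $\widehat y$, which proves the first assertion.

Let $\widetilde g_\ell$ be the restriction of $g_\ell$ to $\widehat x_\ell+\mathcal M_\ell$. The point $u$ solves

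$$
u+\tau\nabla\widetilde g_\ell(u)=P_\ell y. \tag{9}
$$

Let $U$ be the injection of $\bigoplus_{\ell\in\mathbb I_a}\mathcal M_\ell$ into $\mathcal M$. Admissibility and A3 give

$$
0\prec U^*HU\preceq\bigoplus_{\ell\in\mathbb I_a}\big(\tau_{a,\ell}^{-1}\mathrm{Id}+G_\ell\big). \tag{10}
$$

In particular, $\mathrm{Id}+\tau G_\ell$ is invertible. By the inverse function theorem, (9) determines $u$ locally as a $C^1$ function of $y$.

Substitute $y=x_\ell-\tau\nabla_\ell f(\mathbf x)$ and differentiate at $\widehat{\mathbf x}$ along $\mathcal M$. This yields

$$
(\tau^{-1}\mathrm{Id}+G_\ell)(\mathrm du-\mathrm dx_\ell)=-U_\ell^*H\,\mathrm d\mathbf x.
$$

So the derivative of the update is $H^{-1/2}T_aH^{1/2}$. Finally, (10) gives $B_\ell(\tau)\succeq0$, and it gives $0\preceq T_a\preceq\mathrm{Id}$ exactly as in the proof of Lemma 3.5. ∎
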